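# Instance-Optimal Gaussian Process Bandit Optimization without the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization of a function drawn from a stationary Gaussian process (GP) whose kernel is entirely unknown. We give a single algorithm that competes, for every stationary kernel, with the best policy designed for that kernel. Up to polylogarithmic factors and an additive $\sqrt T$, its expected regret is at most the smallest high-probability regret attainable with knowledge of the prior. It also tolerates a uniform perturbation of the objective of unknown size. We then identify the quantity that governs the regret, a localized information gain that can be polynomially smaller than $\gamma_T$. In terms of it, we lower bound the Bayes regret of every stationary prior on a finite abelian group. This matches our upper bound after a polylogarithmic change of the spectrum. The results are information-theoretic: the algorithm is not efficient, and the logarithmic exponents are very large.

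## 1 Introduction

GP bandit algorithms are used to tune hyperparameters, design experiments and place sensors. Their efficiency comes from a prior, whose kernel says how an observation at one action transfers to others. The kernel is seldom known. It is usually guessed, or fitted to the function being optimized.

Bogunovic and Krause [1] studied objectives within $\epsilon$ of a known RKHS ball. They bounded the additional regret by $\tilde O(\epsilon T\sqrt{\gamma_T})$, where $\gamma_T$ is the maximum information gain, and asked for a theory of misspecified GP *priors*. One possible goal is to recover the $\tilde O(\sqrt{T\gamma_T})$ guarantee of GP-UCB [2] without the kernel. However, that guarantee can be polynomially worse than what the prior makes possible. To measure the cost of a wrong prior, one must compare with the best policy that has the right one.

In this paper, we make that comparison for every stationary kernel, with no parametric or spectral assumption.

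**Related work on misspecified and unknown kernels.** In the RKHS setting, [3] sharpens the misspecification term of [1], and [4] proves a general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound. Unknown hyperparameters are treated in [5, 6], while adaptation to unknown regularity has a polynomial price [7]. In the Bayesian setting, [8] selects among finitely many priors, with bounds polynomial in their number, and [9] learns the prior from additional sample functions. We have one sample function and no list of candidates.

**Related work on optimal Bayesian regret.** Scarlett [10] established the rate $\sqrt T$, up to logarithms, for smooth one-dimensional priors. Iwazaki [11] proved $\tilde O(\sqrt T)$ bounds for GP-UCB with squared exponential and sufficiently smooth Matérn kernels. Both assume a known prior. Our Theorem 3(ii) adapts the shift argument of [10], and Lemma 7 hides a bump as in [12]. Ota [13] bounds the diameter of the near-maximizers of a general GP in its canonical metric. We bound their covering number in a second-difference metric, using stationarity.

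**Related work on shift-invariant estimation.** Juditsky and Nemirovski [14] and Ostrovskii [15] estimate signals with unknown shift-invariant structure by learning a filter. We borrow from [15] the shift-averaged projection filter and the multiscale treatment of boundaries. We need in addition a *certified* uniform error, with overhead polynomial in the dimension.

**Contributions.**

- We give a prior-free algorithm that matches, in expectation, the best known-prior high-probability regret for every stationary kernel (Theorem 1).
- We bound its regret by $\tilde O(\sqrt{T\Gamma_T}+\epsilon T\sqrt{\Gamma_T})$, where $\Gamma_T$ is a localized information gain (Theorem 2). This is $\tilde O(\sqrt T+\epsilon T)$ for every Matérn prior.
- We prove a corresponding lower bound on the Bayes regret of every stationary prior on a finite abelian group (Theorem 3).

## 2 Problem statement

The action set $\mathcal D$ is either a finite abelian group $G$, such as a periodic grid or a hypercube, or a box $\{0,\dots,q\}^d$ in $G=\mathbb Z^d$. Let $N=|\mathcal D|\ge2$ and let $T\ge4$ be the horizon. Continuous domains are treated in Corollary 2.

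A *stationary kernel* is a real positive semidefinite function $k$ on $G$ with $k(0)\le1$. We write $k'\preceq k$ if $k'$ and $k-k'$ are both stationary kernels. Let $f\sim GP(0,k)$ have covariance $k(x-y)$. The objective $f^*$ satisfies $\|f^*-f\|_\infty\le\epsilon\le1$. It may depend on $f$, but is fixed before the first round.

In round $t$, the learner selects $x_t$ and observes $f^*(x_t)$ plus independent standard Gaussian noise. It knows $\mathcal D$ and $T$, but neither $k$ nor $\epsilon$. Let $x^*$ be the first maximizer of $f$ in a fixed ordering of $\mathcal D$, and put
$$g(x)=f(x^*)-f(x),\qquad R_T=\sum_{t\le T}g(x_t),\qquad R_T^*=\sum_{t\le T}\big(\max_{\mathcal D} f^*-f^*(x_t)\big).$$
Then $R_T^*\le R_T+2\epsilon T$. Our two benchmarks take $\epsilon=0$ and range over all policies that *know* $k$:
$$\mathrm{Opt}_t(k,\delta)=\inf\{r:\text{some policy has }\mathbb P(R_t>r)\le\delta\},\qquad \mathrm{Bayes}_t(k)=\inf\mathbb E R_t .$$
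As usual, $\gamma_t=\max\frac12\log\det(I+K_t)$ over Gram matrices of $t$ actions, with repetitions allowed.

Stationarity cannot be dropped. If $f$ is a Gaussian multiple of the indicator of one action, knowing the prior leaves a two-armed problem. Without it, the regret is linear when $N\ge2T$.

**Notation.** $C,c>0$ are absolute constants that may change from line to line. For sufficiently large absolute constants $C_0,C_1$, set
$$m=\lceil C_0\log^2(NT)\rceil,\quad \ell=m^{10},\quad Q=\ell^{100},\quad W=2Q^5,\quad L=\ell^{C_1}.$$
All of these are polynomial in $\log(NT)$. Let $\kappa=1$ on a group and $\kappa=L^d$ on a box. Norms of points and frequencies are maximum norms.

## 3 A prior-free algorithm

We first describe the near-maximizers of $f$, then show how to estimate $f$ around them, and finally give the algorithm.

### 3.1 Near-maximizers of stationary Gaussian processes

Let $D_hf(x)=f(x)-\frac12(f(x+h)+f(x-h))$, and let $\rho(h)=\rho_k(h)$ be its standard deviation. If $S_k$ is the spectral measure of $k$ on the characters $\chi$ of $G$, then
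$$\rho(h)=\|1-\operatorname{Re}\chi(h)\|_{L^2(S_k)}=\tfrac12\|1-\chi(h)\|^2_{L^4(S_k)}.$$
Hence $\sqrt\rho$ is subadditive. The $\rho$-diameter of a set is the maximum of $\rho(x-y)$ over its points. Let $A_\Delta=\{x:g(x)\le\Delta\}$. Let $J(\Delta)$ be the largest number of points of $A_\Delta$ with pairwise $\rho(x-y)>16m^5\Delta$.

**Lemma 1.** *For every stationary kernel:*

*(i) For each $\Delta>0$, $\mathbb EJ(\Delta)\le C$, and $A_\Delta$ splits into $J(\Delta)$ sets of $\rho$-diameter at most $64m^5\Delta$.*

*(ii) With probability at least $1/8$, $g(y)\ge\rho(y-x^*)/m^3$ for all $y\in\mathcal D$.*

### 3.2 Certified local estimation

A *frame* is a map $\varphi(a)=x_0+\sum_{i\le m}a_ih_i$ from $\mathbb Z^m$ to $G$, with $x_0\in\mathcal D$ and $h_i\in\mathcal D-\mathcal D$. Its *core* is $\varphi(\{0,\pm1\}^m)$. Its *window* is $\varphi(\{\|a\|\le W\})$, which we require to lie in $\mathcal D$. The frame is *$\Delta$-flat* if
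$$|f(\varphi(a))|\le\ell/2,\qquad |f(\varphi(a))-f(x_0)|\le\ell\Delta\|a\|^2\qquad\text{for }\|a\|\le W.\tag{1}$$

Let $\beta$ be the law on $\mathbb Z^m$ with independent $\mathrm{Bin}(2Q^5,\frac12)-Q^5$ coordinates. With $a,a'\sim\beta$ independent and $\sigma^2=\Delta^2/Q$, define
$$n(\varphi,\Delta)=\sup\Big\{\frac{\sigma^2}{\mathbb E\,k_2(\varphi(a)-\varphi(a'))^2}:\ k_2\preceq k,\ k_2(0)=\sigma^2\Big\},\tag{2}$$
where $\sup\emptyset=0$. It measures how long a component of amplitude $\sigma$ can remain unresolved on the frame.

**Lemma 2.** *Let $1/T\le\Delta\le\ell$. There is a procedure* Certify$(\varphi,\Delta)$ *that does not use $k$, queries only the window, and makes at least $\Delta^{-2}$ queries. When $\epsilon=0$, outside an event of probability $e^{-\ell}$, condition (1) implies both of the following.*

*(a) If the procedure stops, its output is within $\Delta$ of $f$ on the whole core.*

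*(b) Its number of queries, capped at $T$, is at most $\ell^C(n(\varphi,\Delta)+\Delta^{-2})$.*

The difficulty is that a filter fitted to $f$ could leave a narrow spike in its residual, which validation on random points would miss. Our filter is essentially unchanged when the phases of separate frequency cells are rotated. Its residual therefore keeps random phases, and this rules out such spikes.

### 3.3 Phased Frame Elimination

Like the main algorithm of [1], ours eliminates actions in episodes. Put $\Delta_e=\ell2^{-e}$, and $\mathcal D_e=\mathcal D$ for $e\le0$. A frame is *admissible* in episode $e$ if $\varphi(a)\in\mathcal D_{e-i}$ whenever $\|a\|\le W$ and $2^i\ge m^9\max(1,\|a\|^2)$.

> **Algorithm 1 (Phased Frame Elimination).** For $e=0,1,\dots$, until $T$ queries have been made:
>
> 1. Choose a smallest family of admissible frames whose cores cover $\mathcal D_e$.
> 2. Run Certify$(\varphi,\Delta_e/4)$ on each frame. Define $\hat f(x)$ from any core containing $x$.
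> 3. Set $\mathcal D_{e+1}=\{x\in\mathcal D_e:\hat f(x)\ge\max_{\mathcal D_e}\hat f-\Delta_e\}$.

Constant frames at points of $\mathcal D_e$ are admissible, so a cover always exists.

**Theorem 1.** *For every stationary kernel $k$ and $\epsilon=0$, Algorithm 1 satisfies*
$$\mathbb ER_T\le\kappa L\big(\sqrt T+\mathrm{Opt}_T(k,e^{-L})\big).$$
*More generally, with $t_0=\min(T,\lceil\epsilon^{-2}\rceil)$,*
$$\mathbb ER_T^*\le\kappa L\,\frac T{t_0}\big(\sqrt{t_0}+\mathrm{Opt}_{t_0}(k,e^{-L})\big).$$

For a guarantee that is polynomial in $\log(1/\delta)$, the level $\delta=e^{-L}$ costs only a polylogarithmic factor. Algorithm 1 therefore inherits, in expectation, every such guarantee of order at least $\sqrt T$, from any policy and for any stationary prior.

## 4 The optimal regret of a stationary prior

We now express the regret directly in terms of the kernel. An amplitude $\sigma>0$ is *$(t,\lambda)$-hidden* if there are $k_2\preceq k$ with $k_2(0)=\sigma^2$, and i.i.d. random actions $u,u'$, such that
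$$\rho_{k-k_2}(u-u')\le\lambda\sigma\ \text{ almost surely},\qquad t\,\mathbb E\,k_2(u-u')^2\le\sigma^2.\tag{3}$$
The first condition says that the rest of $f$ has little curvature on the support of $u$. The second says that about $t$ observations are needed to resolve the component there.

Let $\sigma_t(k,\lambda)$ be the supremum of $t^{-1/2}$ and all $(t,\lambda)$-hidden amplitudes. Define
$$\Gamma_T(k,\lambda)=\max_{t\le T}t\,\sigma_t(k,\lambda)^2,\qquad \mathcal C_T(k,\lambda)=\max_{t\le T}t\,\sigma_t(k,\lambda).$$
We call $\Gamma_T$ the *localized information gain*.

**Theorem 2.** *For every stationary kernel, Algorithm 1 satisfies*
$$\mathbb ER_T^*\le\kappa L\big(\sqrt{T\,\Gamma_T(k,L)}+\epsilon T\sqrt{\Gamma_T(k,L)}\big).$$
*If $\epsilon=0$ and $\delta\ge1/T$, then $R_T\le\kappa L\delta^{-2}\mathcal C_T(k,L)$ with probability at least $1-\delta$.*

**Theorem 3.** *Let $\mathcal D$ be a group. For every stationary kernel and every $t\le T$:*

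*(i) $t\,\sigma_t(k,1/L)\le L\big(\sqrt t+\mathrm{Bayes}_t(k)\big)$.*

*(ii) $\mathrm{Bayes}_t(k)\ge L^{-1}\min\{t\rho(h),1/\rho(h)\}$ for every $h$.*

Part (ii) shows that the term $\sqrt t$ is itself a lower bound, up to logarithms, whenever some $\rho(h)$ is of order $t^{-1/2}$.

The upper bound uses $\lambda=L$, and the lower bound uses $\lambda=1/L$. A change of spectrum connects them. If $k_2$ satisfies (3) for $k$ with $\lambda=L$, it satisfies (3) for $k'=k_2+L^{-4}(k-k_2)$ with $\lambda=1/L$. Theorems 2 and 3 thus give the following.

**Corollary 1.** *Let $\mathcal D$ be a group, $\epsilon=0$ and $\delta\ge1/T$. Put $\mathrm{Bayes}_t^+(k)=\sup\{\mathrm{Bayes}_t(k'):L^{-4}k\preceq k'\preceq k\}$. Then*
$$R_T\le L^2\delta^{-2}\big(\sqrt T+\mathrm{Bayes}_T^+(k)\big)\quad\text{with probability at least }1-\delta,$$
$$\mathbb ER_T\le L^2\sqrt T\,\max_{t\le T}\big(1+\mathrm{Bayes}_t^+(k)/\sqrt t\big).$$

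In this sense, knowing the spectrum up to polylogarithmic factors is worth only a polylogarithmic factor over knowing nothing. The next statement helps to evaluate the bounds.

**Proposition 1.** *Let $\sigma$ be $(t,\lambda)$-hidden. Then $t\sigma^2\le8\gamma_t$, so $\Gamma_T\le\max(1,8\gamma_T)$. If every set of actions of $\rho$-diameter at most $(\lambda+2)\sigma$ splits into $K$ sets of $\rho$-diameter at most $\sigma/2$, then $t\sigma^2\le4K$.*

Appendix F gives an example where both $\mathcal C_T(k,L)$ and $\mathcal C_T(k,1/L)$ are $\tilde\Theta(T^{7/12})$, while $\sqrt{T\gamma_T}=\Omega(T^{2/3})$.

**Corollary 2.** *Fix $d$ and a Hölder continuous stationary kernel on $\mathbb R^d$ or on the torus. Let the actions be $[0,1]^d$ or the torus, respectively. Run Algorithm 1 on a grid of mesh $1/\lceil e^{\log^2T}\rceil$. As $T\to\infty$:*

*(i) Suppose that for all $T,\delta$ some known-prior policy has regret at most $B_T\operatorname{polylog}(T/\delta)$ with probability $1-\delta$. Then for $\epsilon=0$, $\mathbb ER_T=\tilde O(\sqrt T+B_T)$.*

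*(ii) For the squared exponential kernel and every Matérn kernel on $[0,1]^d$, $\mathbb ER^*_T=\tilde O(\sqrt T+\epsilon T)$.*

## 5 Conclusion

One algorithm competes with the best known-prior policy for every stationary GP, and its regret is governed by the hidden amplitudes (3). Each comparison has some slack: the confidence level in Theorem 1, and the spectrum in Corollary 1. We have not proved that the expected regret is always within a polylogarithmic factor of $\mathrm{Bayes}_T(k)$ itself. Other open questions are Bayes lower bounds on domains with a boundary, and an efficient algorithm with moderate logarithmic factors.

# Supplementary Material

## A Useful definitions and auxiliary results

We use the following standard facts.

**(F1)** (Cameron–Martin) Let $\zeta\sim\mathcal N(0,s^2)$ be jointly Gaussian with $f$. Then $f+\operatorname{Cov}(\zeta,f)$ has the law of $f$ under the density $e^{\zeta-s^2/2}$. By Cauchy–Schwarz, an event of probability $p$ has probability at most $e^{s^2/2}\sqrt p$ after this shift.

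**(F2)** The laws of $t$ rounds under objectives $f$ and $f'$ have KL divergence $\frac12\mathbb E_f\sum_{i\le t}(f-f')(x_i)^2$. Their likelihood ratio has second moment at most $\exp(t\|f-f'\|_\infty^2)$.

**(F3)** (Nazarov [16]) The maximum of $N$ jointly Gaussian variables with arbitrary means and common variance $\sigma^2$ has density at most $(\sqrt{2\log N}+2)/\sigma$.

**(F4)** ([17, Lemma 1]) If $\sum a_i=s>0$, $0\le a_i\le s/H$, and the $\xi_i$ are independent standard Gaussians, then $\mathbb P(\sum a_i\xi_i^2\le s/2)\le e^{-H/16}$.

**(F5)** Call a random vector *linear* if it is a linear image of independent standard Gaussians and uniform signs. If $Z\in\mathbb R^D$ is linear with covariance $\succeq\lambda I$, then $\mathbb P(\|Z\|_\infty<\sqrt\lambda/2)\le2e^{-cD}$. Indeed, by [18, Theorem 2.1], the whitened vector has Euclidean norm at least $\sqrt D/2$ outside that probability.

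**(F6)** If $h=u-u'$ with $u,u'$ i.i.d., then $\mathbb Ek(y+h)^2\le\mathbb Ek(h)^2$ for all $y$. This holds because $k^2$ and the law of $h$ have nonnegative Fourier transforms.

The next lemma is the usual dissociated-set argument [19].

**Lemma 3.** *Scan a subset of $\mathcal D-\mathcal D$ in any order, keeping each element that is not a $\{0,\pm1\}$-combination of those already kept. At most $m$ elements are kept.*

*Proof.* If $j$ elements are kept, their $2^j$ subset sums are distinct. There are at most $N$ possible sums on a group, and $(2jq+1)^d$ on a box. ∎

## B Proof of Lemma 1

**A penalty function.** Apply Lemma 3 to $\mathcal D-\mathcal D$ in order of increasing $\rho$, obtaining $h_1,h_2,\dots$. Put $p_h(\chi)=1-\operatorname{Re}\chi(h)$. Omitting terms with $\rho(h_i)=0$, define
$$w=\frac1m\sum_i\frac{p_{h_i}}{\rho(h_i)},\qquad U(h)=\int p_h\,w\,dS_k,\qquad \zeta_z=\frac1m\sum_i\frac{D_{h_i}f(z)}{\rho(h_i)}.$$
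Then $\sqrt U$ is symmetric and subadditive. Also $\operatorname{Var}\zeta_z\le1$ and $\operatorname{Cov}(\zeta_z,f(x))=\text{const}-U(x-z)$.

Each $h\in\mathcal D-\mathcal D$ is a signed sum of some $h_i$, $i\in I$, with $\rho(h_i)\le\rho(h)$. Hence $p_h\le m\sum_{i\in I}p_{h_i}$. Multiplying by $p_h$ and integrating gives $\rho(h)^2\le m^2\rho(h)U(h)$. Thus
$$U(h)\ge\rho(h)/m^2.\tag{4}$$

**Part (i).** Let $\mathsf d=\sqrt{U/(m\Delta)}$. For $z\in G$, let $y_z$ be the first maximizer on $\mathcal D$ of $f-U(\cdot-z)/m$. Comparison with any $x\in A_\Delta$ gives
$$\mathsf d(y_z-z)\le\mathsf d(x-z)+1.$$
By (F1) with $\zeta_z/m$, splitting according to whether $\zeta_z\le m$,
$$\mathbb Ee^{-\mathsf d(y_z-z)}\le e\,\mathbb Ee^{-\mathsf d(x^*-z)}+e^{-m}.$$

Let $\pi(z)=1$ on a group and $\pi(z)=e^{-\|z\|/q}$ on a box, so that $\sum_z\pi(z)\le e^m$. Put $v=\sum_z\pi(z)e^{-\mathsf d(z)}\ge1$. For $x\in\mathcal D$, the sum $\sum_z\pi(z)e^{-\mathsf d(x-z)}$ lies in $[v/e,ev]$. Its terms with $\mathsf d(x-z)>2m$ contribute at most $e^{-m}$.

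By (4), the points counted by $J(\Delta)$ have disjoint $\mathsf d$-balls of radius $2m$. Therefore
$$\frac v{2e}J(\Delta)\le\sum_z\pi(z)\max_{x\in A_\Delta}e^{-\mathsf d(x-z)}\le e\sum_z\pi(z)e^{-\mathsf d(y_z-z)}.$$
The right side has mean at most $e(e^2v+1)$, so $\mathbb EJ(\Delta)\le C$. The splitting follows from maximality and the subadditivity of $\sqrt\rho$.

**Part (ii).** Let $E_z$ be the event that $z$ is the first maximizer of $f+U(\cdot-z)/m$. On $E_z$ we have $x^*=z$ and $g(y)\ge U(y-z)/m$. So these events are disjoint, and by (4) each implies the claim. By (F1), $\mathbb P(E_z)\ge e^{-2}(\mathbb P(x^*=z)-e^{-m^2/2})$. Sum over $z\in\mathcal D$. ∎

## C Proof of Lemma 2 (certified local estimation)

### C.1 Filters and weights

The process $F=f\circ\varphi$ is stationary on $\mathbb Z^m$. Write $F(a)=\int e^{i\theta\cdot a}\,d\Xi(\theta)$, with spectral measure $S$ on $(\mathbb R/2\pi\mathbb Z)^m$. Let $\mathcal E$ be the event (1), and set
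$$H=\ell^2,\qquad\eta=\ell^{-20}\Delta,\qquad\varrho=\pi/Q^2,\qquad V=\{x\in\mathbb Z^m:\|x\|\le\ell\}.$$
The Fourier transform $\hat\beta(\theta)=\prod_i\cos^{2Q^5}(\theta_i/2)$ satisfies
$$0\le\hat\beta(\theta)\le e^{-2Q}\quad\text{if }\|\theta\|\ge\varrho.\tag{5}$$
Let $\nu_s$ be uniform on $\{1,\dots,s\}^m$. The difference of two independent samples has law $\mu_s(a)=\prod_i(s-|a_i|)_+/s^2$. Hence
$$\mu_s(a-x)\le e\,\mu_{s+j}(a)\quad\text{if }\|x\|\le j\le s/(2m).\tag{6}$$

**Observations.** Clip each observation to $[-\ell,\ell]$ and round it randomly, without bias, to $Y=\pm\ell$. On $\mathcal E$, clipping changes the mean by at most $e^{-H/10}$. The procedure uses fewer than $e^\ell$ observations. By coupling, we may assume that a query at $a$ has $\mathbb E[Y\mid F]=F(a)$.

**Filters.** Let $\chi_\theta(u)=e^{i\theta\cdot u}$, a unit vector of $L^2(\nu_H)$. For an operator $M$ on this space with integral kernel $M(u,u')$, define
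$$[M]F(x)=\mathbb E_{u,u'\sim\nu_H}M(u,u')F(x-u+u')=\sum_a\phi_M(a)F(x+a).$$
This filter multiplies frequency $\theta$ by $\langle M\chi_\theta,\chi_\theta\rangle$, and $[I]$ is the identity. By Jensen's inequality,
$$\sum_a\frac{|\phi_M(a)|^2}{\mu_H(a)}\le\|M\|_{HS}^2,\qquad\sum_a|\phi_M(a)|\le\|M\|_{HS}\le\ell^m\|M\|_{op}.\tag{7}$$
The first bound also holds for a composition $[M][M']$, with $\mu_H*\mu_H$ on the left and $\|M\|_{HS}^2\|M'\|_{HS}^2$ on the right.

**Notches.** Let $\Theta$ be the frequency grid of mesh $2\pi/\lceil e^\ell\rceil$, so $4|\Theta|\le e^H$. A *notch* is a symmetric set $\Lambda\subset\Theta$ with $0\in\Lambda$ and $|\Lambda|\le\ell^3$. There are at most $e^{\ell^5}$ notches.

Let $P_\Lambda$ project onto the span of $\{\chi_\omega:\omega\in\Lambda\}$. Put
$$\psi_\Lambda(\theta)=\|(I-P_\Lambda)\chi_\theta\|^2,\qquad r_\Lambda=[I-P_\Lambda]F.$$
The spectral measure of $r_\Lambda$ is $S_\Lambda=\psi_\Lambda^2S$. This filter annihilates constants, so on $\mathcal E$,
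$$|r_\Lambda(a)|\le Q^{11}\Delta\quad\text{for }\|a\|\le Q^5.\tag{8}$$

**Cells.** Cut $[0,\pi]$ into $Q^2$ consecutively numbered intervals of length $\varrho$. Given an *offset* $j\le Q$, remove from the circle every $\theta$ for which $|\theta|$ lies in an interval numbered $j$ modulo $Q$. What remains is a symmetric family of $\varrho$-separated arcs of length at most $2\pi/Q$.

A *block* $B$ is a product of $m$ arcs, with center $\omega_B$. Let $\Theta_B$ be the set of grid points at distance at least $\varrho$ from the complement of $B$. Discard blocks with $\Theta_B=\emptyset$. At most $e^\ell$ blocks remain.

A *cell* is a set $B\cup-B$. Either $B$ and $-B$ are disjoint, or $B=-B$ and $\omega_B\in\{0,\pi\}^m$.

**Weights.** Fix a threshold $\tau\in[e^{-m},\Delta]$. For $z^4=1$, put $c_{\omega z}(a)=\operatorname{Re}(ze^{-i\omega\cdot a})$ and $v_{\omega z}=\mathbb E_\beta[Fc_{\omega z}]$. Define
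$$w_B=e^{-2H}\sum_{\omega\in\Theta_B,\,z^4=1}e^{v_{\omega z}/\tau},\qquad A(w)=\sum_Bw_B\chi_{\omega_B}\chi_{\omega_B}^*,\qquad M(w)=(I+A(w))^{-1}.$$
Since $w_B=w_{-B}$, these operators are real. The multiplier $b$ of $[M(w)]$ is an even trigonometric polynomial of degree less than $H$ in each variable. It satisfies $0\le b\le1$ and $b(\omega_B)\le1/(1+w_B)$.

The *residual* is $Z_\Lambda=[M(w)]r_\Lambda$. Changing every $\log w_B$ by at most $e^{-\ell}$ changes $M(w)$ by at most $2e^{-\ell}$ in operator norm. By (7) and (8), on $\mathcal E$,
$$\text{such a change moves }Z_\Lambda\text{ by at most }\eta/4\text{ on }V.\tag{9}$$

### C.2 The procedure

**Lemma 4.** *Fix $F$ satisfying (1), a threshold $\tau$ and an offset. With probability $1-e^{-H}$, $\ell^C/\tau^2$ queries suffice to estimate $F(x)-Z_\Lambda(x)$ within $\eta$ for all $x\in V$ and all notches $\Lambda$.*

*Proof.* We build an estimator whose queries do not depend on $(x,\Lambda)$ and which succeeds with probability $0.9$ for each pair. The median of $\ell^7$ independent copies then succeeds for all pairs.

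**Estimating the weights.** Let $n=Q^{30}/\tau^2$, and query a Poisson$(n)$ number of independent points $a_i\sim\beta$. (This number exceeds $2n$ with probability at most $e^{-Q}$.) Define $\hat w$ by replacing $e^{v_{\omega z}/\tau}$ with $\prod_i(1+y_i)$, where $y_i=Y_ic_{\omega z}(a_i)/(n\tau)$. The Poisson identity $\mathbb E\prod_i(1+y_i)=e^{n\mathbb Ey_1}$ has three consequences.

- The estimate $\hat w$ is unbiased.
- For $p=\pm Q$, the ratio of a product to its mean has $p$-th moment $\exp(n\mathbb E[(1+y_1)^p-1-py_1])\le2$. So all $\hat w_B/w_B$ lie in $[0.9,1.1]$, except with probability $e^{-cQ}$.
- Two such ratios have covariance $\exp(\ell^2Q^{-30}\mathbb E_\beta[c_{\omega z}c_{\omega'z'}])-1$. By (5), this is at most $e^{-Q}$ in absolute value for different cells. So the covariance matrix of $(\hat w_B/w_B)_B$ has norm at most $Q^{-29}$.

**Estimating the filter.** Take independent copies $w^0,\dots,w^\ell$ of $\hat w$. Write $A=A(w)$, $A_i=A(w^i)$ and $M_0=M(w^0)$. Put
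$$E_i=M_0^{1/2}(A_0-A_i)M_0^{1/2},\qquad\bar E=M_0^{1/2}(A_0-A)M_0^{1/2},$$
$$\hat M=M_0^{1/2}(I+E_1+E_2E_1+\dots+E_\ell\cdots E_1)M_0^{1/2}.$$
When the ratios lie in $[0.9,1.1]$, we have $\pm E_i,\pm\bar E\preceq\frac14(I-M_0)$. Since $M(w)=M_0^{1/2}(I-\bar E)^{-1}M_0^{1/2}$, telescoping gives
$$\hat M-M(w)=\sum_{i=1}^\ell U_i(A-A_i)V_i+O(4^{-\ell}),$$
where $U_i=M_0^{1/2}\sum_{p=0}^{\ell-i}\bar E^pM_0^{1/2}$ and $V_i=M_0^{1/2}E_{i-1}\cdots E_1M_0^{1/2}$.

Condition on $w^0,\dots,w^{i-1}$ with ratios in $[0.9,1.1]$. Then $U_iAU_i^*\preceq CI$ and $V_i^*AV_i\preceq CI$. Applied to $r_\Lambda$ at $x$, the $i$-th term equals $\sum_B(w_B-w_B^i)t_B$, where
$$t_B=\mathbb E_u\big[(U_i\chi_{\omega_B})(u)\,\langle V_ir_\Lambda(x-u+\cdot),\chi_{\omega_B}\rangle\big].$$
We have $w_B\|U_i\chi_{\omega_B}\|^2\le C$. Cauchy–Schwarz and (8) then give
$$\sum_Bw_B^2|t_B|^2\le C\,\mathbb E_u\|A^{1/2}V_ir_\Lambda(x-u+\cdot)\|^2\le CQ^{22}\Delta^2.$$
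So the $i$-th term has conditional mean zero and variance at most $CQ^{-7}\Delta^2$. By Chebyshev's inequality and a union bound over $i$, $|[\hat M]r_\Lambda(x)-Z_\Lambda(x)|\le\eta/2$ with probability $0.99$.

**Applying the filter.** Let $s=\sum_B\min(1,w_B)$. Blocks with all $v_{\omega z}\le H\tau$ contribute at most $1$ in total. By (5), every other block not containing $0$ has a frequency $\omega$ with $|\mathbb E_\beta[(F-F(0))e^{-i\omega\cdot a}]|>\tau$. These characters have a Gram matrix of norm at most $2$ in $L^2(\beta)$. Bessel's inequality gives $s\le4Q^{22}\Delta^2/\tau^2$.

Next, $\|I-M_0\|_{HS}^2\le\operatorname{tr}(A_0M_0)\le2s$ and $\|E_1\|_{HS}\le\|I-M_0\|_{HS}$. So $\|I-\hat M\|^2_{HS}\le Cs$. Finally,
$$F-[\hat M]r_\Lambda=\big([I-\hat M]+[P_\Lambda]-[I-\hat M][P_\Lambda]\big)F.$$
Estimate this at $x$ by importance sampling, using $\lceil n\rceil$ fresh queries from $\frac12(\mu_{H+\ell}+\mu_{H+\ell}*\mu_H)$. By (6) and (7), the variance is at most $C\ell^5(1+s)/n\le Q^{-7}\Delta^2$. The error is at most $\eta/2$ with probability $0.99$. ∎

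The same importance sampling and median step estimates $F(a)$ and all $r_\Lambda(a)$ within $\eta$, at any given $\|a\|\le Q^5$, from $\ell^C/\Delta^2$ queries.

> **Algorithm 2 (Certify).** For $\tau=\Delta,\Delta/2,\dots$ down to $e^{-m}$, and for each offset:
>
> 1. Compute the estimates $\hat F_\Lambda$ of Lemma 4.
> 2. Estimate all $r_\Lambda$ at $Q$ independent points from $\beta$. Estimate $F$ at $Q$ independent points from $\mu_{\ell+1}$.
> 3. Return $\hat F_\Lambda$ if some notch $\Lambda$ passes two tests. The estimates of $|r_\Lambda|$ must be at most $2\ell^{11}\Delta$, and the estimates of $F$ must be within $3\eta$ of $\hat F_\Lambda$.
>
> If nothing is returned, keep querying $x_0$.

Below we assume that all estimates are within $\eta$. All exceptional events in this appendix have probability at most $e^{-cH}$, even after union bounds over thresholds, offsets and notches. Their total is below $e^{-\ell}$.

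### C.3 The residual has random phases

We have $v_{\omega z}=\operatorname{Re}\big(z\int\hat\beta(\theta-\omega)\,d\Xi\big)$. For $\omega\in\Theta_B$, define $v^\circ_{\omega z}$ by restricting this integral to $B$, and define $w^\circ_B$ accordingly. By (5), all $|v_{\omega z}-v^\circ_{\omega z}|\le e^{-Q}$ except with probability $e^{-Q}$. So (9) lets us replace $w$ by $w^\circ$.

The restrictions of $\Xi$ to different cells are independent. Call the following operations *rotations* of a cell. If $B=-B$, multiply $\Xi|_B$ by a sign. Otherwise, multiply $\Xi|_B$ by a fourth root of unity and $\Xi|_{-B}$ by its conjugate. Rotations preserve both the law of $\Xi$ and the weights $w^\circ$.

**Lemma 5.** *Fix $\tau$, an offset and a notch $\Lambda$. Give some cells prescribed deterministic weights, and give the remaining "free" cells the weights $w^\circ$. Let $\varsigma^2$ be the $S_\Lambda$-mass of the free cells, let $O$ be the complement of their union, and put $\xi_B=\int_B\psi_\Lambda\,d\Xi$. On $V$, the resulting residual is $Z'+Z''$, where:*

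*(i) $\max_V|Z''|\le\ell^{-79}\varsigma$, except with probability $e^{-\ell^{17}}$.*

*(ii) Given $\Xi$ on the free cells up to rotations, $Z'$ is linear with stationary covariance. Its variance is at most $S_\Lambda(O)+\sum_{B\text{ free}}b(\omega_B)^2|\xi_B|^2$.*

*Proof.* The residual at $x$ is $\int p_x\psi_\Lambda\,d\Xi$, where $p_x(\theta)=b(\theta)e^{i\theta\cdot x}$. This integral is a finite combination of values of $r_\Lambda$, so it is defined although $b$ is random. Set
$$Z'(x)=\int_Op_x\psi_\Lambda\,d\Xi+\sum_{B\text{ free}}p_x(\omega_B)\xi_B .$$
The conditioning in (ii) fixes $b$ and leaves independent uniform rotations. The integral over $O$ is then an independent stationary GP.

A cell with $B=-B$ contributes a random sign times a multiple of a real character, which has stationary covariance. Any other cell contributes $2\operatorname{Re}(z\,b(\omega_B)\xi e^{i\omega_B\cdot x})$, with $|\xi|=|\xi_B|$ and $z=(s+is')/(1+i)$ for independent signs $s,s'$. This is linear, with covariance $2b(\omega_B)^2|\xi_B|^2\cos(\omega_B\cdot(x-y))$. This proves (ii).

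For (i), put $\xi_{B,\alpha}=\int_B(\theta-\omega_B)^\alpha\psi_\Lambda\,d\Xi$. Taylor expansion gives
$$Z''(x)=\sum_{\alpha\ne0}\frac1{\alpha!}\sum_{B\text{ free}}\partial^\alpha p_x(\omega_B)\,\xi_{B,\alpha}.$$
Bernstein's inequality for trigonometric polynomials gives $|\partial^\alpha p_x|\le(2H)^{|\alpha|}$. Also $\mathbb E|\xi_{B,\alpha}|^2\le(\pi/Q)^{2|\alpha|}S_\Lambda(B)$.

The coefficients are invariant under sign changes of cells. Khintchine's inequality, followed by Minkowski's inequality and Gaussian moment bounds, gives for $p\ge2$
$$\|Z''(x)\|_{L^p}\le Cp\,\varsigma\,(e^{2\pi mH/Q}-1)\le p\,\varsigma\,\ell^{-97}.$$
Take $p=\ell^{17}$, and apply Markov's inequality and a union bound over $V$. ∎

**Lemma 6.** *Let $Z$ be linear with stationary covariance on $V$, and let $\|x\|\le1$ and $D\in\mathbb N$. With probability $1-8e^{-cD}$, for every $s>0$,*
$$\mu_{\ell+1}(|Z|>s)\le\frac1{20D^2}\quad\Longrightarrow\quad|Z(x)|\le3Ds.$$

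*Proof.* Fix $u_0,\dots,u_D\in\{1,\dots,\ell\}^m$. Let $\lambda$ be the least eigenvalue of the covariance of $(Z(x+u_j-u_0))_{j=1}^D$. Scale its eigenvector $a$ so that $a_i=\|a\|_\infty=1$ for some $i$.

By stationarity, $\sum_ja_jZ(x+u_j-u_i)$ has variance at most $\lambda D$. It is at most $D\sqrt\lambda$ in absolute value, except with probability $2e^{-D/2}$. Its $i$-th term is $Z(x)$. Bounding $\sqrt\lambda$ by (F5), we obtain, with probability $1-4e^{-cD}$,
$$|Z(x)|\le3D\max_{j\ne j'}|Z(x+u_j-u_{j'})|.$$

Now draw the $u_j$ independently from $\nu_\ell$. By Fubini and Markov, with probability $1-8e^{-cD}$ over $Z$, this inequality holds for at least half of the tuples. By (6) and the hypothesis, the maximum exceeds $s$ for a fraction at most $2e/20<1/2$ of them. ∎

### C.4 Proof of Lemma 2(a)

By the choice of $Q$ test points, we may assume that every notch that passes satisfies
$$\beta(|r_\Lambda|>3\ell^{11}\Delta)\le\ell^{-40},\qquad\mu_{\ell+1}(|Z_\Lambda|>5\eta)\le\ell^{-40}.\tag{10}$$
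Fix $\Lambda$. Call the $\ell^{15}$ cells of largest $S_\Lambda$-mass *heavy*, and let $\varsigma^2$ be the mass of the other cells.

**The first test bounds $\varsigma$.** Suppose $\varsigma>0$. Restrict $S_\Lambda$ to the cells, and scale each heavy cell down to the mass of the lightest heavy cell. The resulting measure $S'$ has total mass $s\ge\varsigma^2$, and gives each cell at most $s\ell^{-15}$. For independent $a,a'\sim\beta$, its kernel $k'$ satisfies
$$\mathbb Ek'(a-a')^2=\iint\hat\beta(\theta-\theta')^2\,dS'(\theta)\,dS'(\theta').\tag{11}$$
By (5), this is at most $2s^2\ell^{-15}$.

Draw $D=\ell^7$ points from $\beta$. With probability $1-8/\ell$, the off-diagonal part of their $k'$-Gram matrix has Frobenius norm at most $s/2$. The covariance of $r_\Lambda$ at these points is then $\succeq\varsigma^2I/2$.

By (F5) and Fubini, except with probability $Ce^{-cD}$, at least half of all tuples contain a point with $|r_\Lambda|\ge\varsigma/3$. Thus $\beta(|r_\Lambda|\ge\varsigma/3)\ge1/(2D)$. If $\Lambda$ passes, (10) forces $\varsigma\le\ell^{12}\Delta$.

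**The second test bounds the error.** On heavy cells, round $\log w_B$ to a multiple of $e^{-\ell}$. On other cells, use $w^\circ$. On $\mathcal E$ we have $|\log w_B|\le e^\ell$, so there are at most $e^{3\ell^{16}}$ possible roundings.

Apply Lemma 5 to each rounding, with the heavy weights prescribed. Apply Lemma 6 conditionally to each $Z'$, with $D=\ell^{17}$. The failure probabilities allow a union bound over all roundings and all $\|x\|\le1$.

If $\Lambda$ passes, (9) and Lemma 5 give $|Z_\Lambda-Z'|\le\eta$ on $V$ for the realized rounding. Then (10) and Lemma 6 give $|Z'(x)|\le18\ell^{17}\eta$ for $\|x\|\le1$. Hence
$$|\hat F_\Lambda(x)-F(x)|\le(18\ell^{17}+2)\eta\le\Delta.\qquad∎$$

### C.5 Proof of Lemma 2(b)

Let $n_*=\lfloor3n(\varphi,\Delta)\rfloor+1$. We may assume $n_*\le T$. Let $\tau$ be the first threshold with $\tau\le Q^{-2}n_*^{-1/2}$. Completing this threshold takes at most $\ell^C(n_*+\Delta^{-2})$ queries. It suffices to find an offset and a notch that pass.

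**An initial notch.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int\chi_\theta\chi_\theta^*\,dS$. Their tail $t_H=\sum_{i>H}\lambda_i$ is the minimum of $\int\operatorname{dist}(\chi_\theta,E)^2dS$ over $H$-dimensional subspaces $E$.

By interlacing, $\operatorname{Var}_{u\sim\nu_H}F(u)$ stochastically dominates $\sum_{i\ge2}\min(\lambda_i,\lambda_{H+1})\xi_i^2$, with $\xi_i$ independent standard Gaussians. By (F4), it is at least $t_H/2$ except with probability $e^{-H/16}$. On $\mathcal E$ it is at most $\ell^{10}\Delta^2$. We may therefore assume $t_H\le2\ell^{10}\Delta^2$.

We use volume sampling [20]. The Gram determinant of $j$ characters integrates under $S^{\otimes j}$ to $j!\,e_j(\lambda)$, where $e_j$ is the elementary symmetric polynomial. Sample $H$ frequencies with density proportional to their Gram determinant. Their span has expected integrated squared distance
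$$(H+1)e_{H+1}/e_H\le(H+1)t_H.$$
If $e_H=0$, fewer than $H$ characters span all the others almost everywhere.

Apply this after rounding $S$ to the grid $\Theta$, which moves each $\chi_\theta$ by at most $e^{-\ell/2}$. Add $0$ and the negatives of the chosen frequencies. We obtain a deterministic notch $\Lambda_0$ of size at most $2H+1$, for which $S_0=\psi_{\Lambda_0}S$ has mass at most $\ell^{14}\Delta^2$.

Every notch $\Lambda\supset\Lambda_0$ satisfies $S_\Lambda\le\psi_\Lambda S_0\le S_0$. A Gaussian union bound gives $|r_\Lambda|\le\ell^{11}\Delta$ on the support of $\beta$ for all of them. So they all pass the first test.

**The offset.** Call $\theta$ *deep* if it lies in a block, at distance at least $2\varrho$ from its complement. Each $\theta$ fails to be deep for at most $6m$ offsets. Fix an offset for which the other frequencies have $S_0$-mass at most $\ell^{15}\Delta^2/Q$.

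**Weak cells.** Call a cell *weak* if all its $v^\circ_{\omega z}$ have variance below $1/n_*$, and *strong* otherwise. Let $\theta$ be deep in a block $B$ of a weak cell. Its nearest grid point $\omega$ lies in $\Theta_B$, and $\int_B\hat\beta(\theta'-\omega)^2dS\le2/n_*$. By (5) and the fineness of the grid,
$$\int\hat\beta(\theta'-\theta)^2\,dS(\theta')\le3/n_* .$$

Suppose these frequencies $\theta$ had $S$-mass at least $\sigma^2=\Delta^2/Q$. The measure $S$ is a pushforward of $S_k$. Restricting $S_k$ to their preimage and scaling it down would give $k_2\preceq k$ with $k_2(0)=\sigma^2$. Identity (11) would then give $n(\varphi,\Delta)\ge n_*/3$, a contradiction. So their mass is below $\Delta^2/Q$.

**Strong cells.** Call a strong cell *missed* if $w_B^\circ<e^H$. This forces all its $|v^\circ_{\omega z}|<3H\tau$. Strong cells are therefore missed independently, each with probability at most $3H\tau\sqrt{n_*}\le1/Q$.

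Order the strong cells by decreasing $S_0$-mass. By Chernoff's bound, except with probability $e^{\ell-H}$, at most $2j/Q+H$ of the first $j$ are missed, for every $j$. Set aside the first $H$ missed cells. Summation by parts shows that the other missed cells have $S_0$-mass at most $2\ell^{14}\Delta^2/Q$.

Form $\Lambda$ by adding to $\Lambda_0$ a symmetric pair of grid points from each cell set aside. On those cells, $\psi_\Lambda\le(2\pi mH/Q)^2\le1/Q$. On strong cells that are not missed, $b(\omega_B)\le e^{-H}$. Collecting all cases, with every cell free,
$$S_\Lambda(O)+\sum_Bb(\omega_B)^2S_\Lambda(B)\le\ell^{16}\Delta^2/Q=\ell^{-84}\Delta^2.$$

Apply Lemma 5 with every cell free, simultaneously for all notches. Sub-Gaussian tails give $|\xi_B|\le\ell^4\sqrt{S_\Lambda(B)}$. They also bound $|Z'|$ on $V$ by $\ell^4$ conditional standard deviations. For our notch, (9) now yields
$$\max_V|Z_\Lambda|\le\ell^{-34}\Delta+\ell^{-72}\Delta+\eta/4\le\eta.$$
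So it passes the second test. ∎

## D Proofs of Theorems 1 and 2

We first show that a frame on which Certify is slow is hard for every policy.

**Lemma 7.** *Suppose the window of $\varphi$ lies in $A_{\ell W^2\Delta}$ with probability at least $e^{-\ell}$. Then for every $t_0\le T$,*
$$\min\{t_0,n(\varphi,\Delta)\}\le\ell^C\big(\Delta^{-2}+\mathrm{Opt}_{t_0}(k,e^{-L})/\Delta\big).$$

*Proof.* Put $\sigma=\Delta/\sqrt Q$, $\lambda=Q^{11}$ and $n=n(\varphi,\Delta)/2$. We may assume $n\ge256\lambda^2/\sigma^2$. Let $h=\varphi(a)-\varphi(a')$ as in (2). Choose $k_2\preceq k$ with $k_2(0)=\sigma^2$ and $\mathbb Ek_2(h)^2\le\sigma^2/n$. Set
$$t=\min\{t_0,\lfloor n/(64\lambda^2)\rfloor\},\qquad b_h(x)=4\lambda k_2(x-x_0-h)/\sigma.$$

Condition $f$ on the event in the statement, and draw $h$ independently. The point $x_0+h$ is in the window, so its gap is at most $\lambda\sigma$. The regret for the objective $f+b_h$ is therefore at least $3\lambda\sigma t-\sum_{i\le t}b_h(x_i)$.

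Fix a policy. Under the objective $f$, its queries are independent of $h$, so (F6) gives $\mathbb Eb_h(x_i)^2\le16\lambda^2/n$. Thus $\sum_i|b_h(x_i)|\le\lambda\sigma t$ with probability at least $3/4$. By (F2) and Pinsker's inequality, the same holds under $f+b_h$ with probability at least $1/2$.

Remove the conditioning. For some fixed $h$, the regret under $f+b_h$ is at least $2\sigma t$ with probability at least $e^{-\ell}/2$.

Write $f=f_1+f_2$ with independent components and $f_2\sim GP(0,k_2)$. Then $b_h$ is the shift in (F1) for $\zeta=4\lambda f_2(x_0+h)/\sigma$. Under the true prior,
$$\mathbb P(R_t\ge2\sigma t)\ge\tfrac14e^{-2\ell-16\lambda^2}>e^{-L}.$$
Hence $\mathrm{Opt}_{t_0}(k,e^{-L})\ge\sigma t$, which gives the claim. ∎

**A good event.** First let $\epsilon=0$. Calls make at least $\Delta^{-2}$ queries, so only episodes with $\Delta_e/4\ge1/T$ can begin. There are at most $m$ of these, and at most $e^{m^2}$ pairs of an episode and a frame. Give each pair its own noise sequence and random bits.

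With probability $1-e^{-m}$, all of the following hold:

- $|f(x)|\le\ell/2$ and $|D_hf(x)|\le m\rho(h)$ for all $x\in\mathcal D$ and $h\in\mathcal D-\mathcal D$.
- The exceptional event of Lemma 2 occurs for no pair.
- If the event in Lemma 7 occurs for a pair, then it has probability at least $e^{-\ell}$.

Let $\bar J=\sum_e\big(J(3\Delta_e)+J(\ell W^2\Delta_e/4)\big)$. Lemma 1 gives $\mathbb E\bar J\le Cm$.

**Elimination.** We claim that
$$A_{\Delta_e}\subset\mathcal D_e\subset A_{3\Delta_e}.\tag{12}$$
This holds for $e\le0$. If it holds up to $e$, every admissible frame satisfies
$$g(\varphi(a))\le6m^9\max(1,\|a\|^2)\Delta_e\quad\text{for }\|a\|\le W.\tag{13}$$
Such a frame is $\Delta_e/4$-flat, and its window lies in $A_{\ell W^2\Delta_e/4}$. Lemma 2(a) gives $|\hat f-f|\le\Delta_e/4$, which proves (12) for $e+1$.

**The number of frames.** Split $\mathcal D_e$ into at most $\bar J$ sets of $\rho$-diameter at most $192m^5\Delta_e$. On a box, also partition $\{0,\dots,q\}$ into at most $\ell^C$ intervals $I$ with
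$$mW\operatorname{diam}I\le\operatorname{dist}(I,\{0,q\}),$$
using singletons near the ends and geometrically growing intervals elsewhere. Refine the split by products of these intervals. There are at most $\kappa\bar J$ pieces.

Choose $x_0$ in a piece. Lemma 3 gives a frame whose core contains the piece, with each $h_i$ a difference of points in the piece. Its window lies in $\mathcal D$. For $\|a\|\le W$ and $h=\sum a_ih_i$, subadditivity gives $\rho(h)\le192m^7\|a\|^2\Delta_e$. Therefore
$$g(x_0+h)\le g(x_0+h)+g(x_0-h)=2g(x_0)+2D_hf(x_0)\le m^9\max(1,\|a\|^2)\Delta_e.$$
By (12), the frame is admissible. So each episode uses at most $\kappa\bar J$ frames.

**The accuracy at time $t$.** Suppose round $t\le t_0$ belongs to episode $e$. Write $\mathsf O=\mathrm{Opt}_{t_0}(k,e^{-L})$. Summing Lemmas 2(b) and 7 over the calls so far gives $t\le\kappa\bar J\ell^C(\Delta_e^{-2}+\mathsf O/\Delta_e)$. Hence
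$$\Delta_e\le\kappa\bar J\ell^C(\sqrt t+\mathsf O)/t.\tag{14}$$

For Theorem 2, consider a call with $n=n(\varphi,\Delta)>0$. Choose $k_2$ in (2) with denominator at most $2\sigma^2/n$. By Lemma 1, the window splits into at most $\bar J$ sets of $\rho$-diameter at most $L\sigma$.

Let $p_i$ be the probabilities of these sets under $\varphi(a)$, so $\sum p_i^2\ge1/\bar J$. Conditioning both points on a suitable set gives $\mathbb Ek_2(u-u')^2\le2\bar J\sigma^2/n$. Thus $\sigma$ is $(s,L)$-hidden for every $s\le n/(2\bar J)$. With $\Gamma=\Gamma_T(k,L)$ and $\mathcal C=\mathcal C_T(k,L)$,
$$\min(T,n)\le2\bar J\big(1+\min\{\Gamma/\sigma^2,\ \mathcal C/\sigma\}\big).$$
Summing over calls again, and using $\Gamma\ge1$ and $\mathcal C\ge\sqrt T$,
$$\Delta_e\le\kappa\ell^C\min\big\{\bar J\sqrt{\Gamma/t},\ \bar J^2\mathcal C/t\big\}.\tag{15}$$

**Misspecification and regret.** Consider the event that $|f|\le\ell/2$ and that (12), (14) and (15) hold through round $t_0$. For general $\epsilon$ we have $t_0\epsilon^2\le2$. By (F2) and Cauchy–Schwarz, this event fails with probability at most $e^{1-m/2}$. Its failure contributes at most $1$ to $\mathbb ER_T$.

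On this event, let round $t\le t_0$ belong to episode $e$. By admissibility, that query and every later query has gap at most $6m^9W^2\Delta_e$, even if later eliminations are wrong.

Sum (14) over $t\le t_0$, and use its value at $t_0$ for the remaining rounds. Taking expectations and adding $2\epsilon T\le3T/\sqrt{t_0}$ proves Theorem 1. The first bound in (15) gives the expected regret in Theorem 2 in the same way. The second bound, with Markov's inequality for $\bar J$, gives its last claim. ∎

## E Proof of Theorem 3

**Part (i).** A policy with small regret can estimate $\max f$ by its average observation. We show that a hidden component prevents this.

Let $\sigma$ be $(t,1/L)$-hidden, with $k_2$ and $h=u-u'$ as in (3). If $t\sigma^2\le m^6$, then $t\sigma\le m^3\sqrt t$. Otherwise, put $n=\lfloor t/m^3\rfloor$. Write $f=f_1+f_2$ with independent components and $f_2\sim GP(0,k_2)$. Fix a policy, and let $\mathcal F$ be generated by $f_1$, the policy's random bits and the first $n$ rounds.

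Given $\mathcal F$, $f_2$ is Gaussian with some mean $\mu$ and covariance $k^{\rm post}$. Its explained variance satisfies
$$s(x)^2=\sigma^2-k^{\rm post}(x,x)\le\sum_{i\le n}k_2(x-x_i)^2.$$
Conditionally independently, draw a centered Gaussian process $\mu'$ with covariance $k_2(x-y)-k^{\rm post}(x,y)$. Put $\zeta=\mu-\mu'$. Then $f_2-\zeta\sim GP(0,k_2)$ is independent of $\mathcal F$.

Draw $h$ independently and let $\tilde f=(f_2-\zeta)(\cdot+h)$. By stationarity, $\mathcal F$, $\tilde f$ and $h$ are independent. Let $y$ maximize $f_1+\tilde f$, with maximum $M'$, and let $M=\max f$. Then $\mathbb EM'=\mathbb EM$, and
$$M\ge f(y+h)=M'+f_1(y+h)-f_1(y)+\zeta(y+h).\tag{16}$$

The posterior mean at $x$ has conditionally Gaussian increments, whose conditional variances sum to $s(x)^2$. So $\mathbb E\exp(\pm a\zeta(x)-a^2s(x)^2)=1$ for all $a>0$. Sum over $x$ and signs, apply Jensen's inequality, and optimize $a$. With (F6), this gives
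$$\mathbb E|\zeta(y+h)|\le2\sqrt{\log(2N)\,\mathbb Es(y+h)^2}\le2\sigma\sqrt{n\log(2N)/t}.$$

Since $h$ is symmetric, $\mathbb E_h[f_1(y+h)-f_1(y)]=-\mathbb E_hD_hf_1(y)$. Its expected absolute value is at most $\sqrt{2\log(2N)}\,\sigma/L$. Thus (16) yields
$$\mathbb E[M\mid\mathcal F,\tilde f]\ge M'-\xi,\qquad\xi\ge0,\quad\mathbb E\xi\le\sigma/m.$$

Let $\bar Y$ be the average of the first $n$ observations. Jensen's inequality gives $\mathbb E(M-\bar Y)_+\ge\mathbb E(M'-\bar Y)_+-\sigma/m$. Using $|x|=2x_+-x$ and $\mathbb EM=\mathbb EM'$, and then (F3) conditionally on $\mathcal F$,
$$\mathbb E|M-\bar Y|\ge\mathbb E|M'-\bar Y|-\frac{2\sigma}m\ge\frac\sigma{4m^{1/4}}-\frac{2\sigma}m.$$
On the other hand, $\mathbb E|M-\bar Y|\le\mathbb ER_n/n+n^{-1/2}$, and $n^{-1/2}\le\sigma/m$. Hence $\mathbb ER_t\ge n\sigma/m\ge t\sigma/L$.

**Part (ii).** Write $\rho=\rho(h)>0$. With probability at least $1/10$, the conclusion of Lemma 1(ii) holds and $|D_hf|\le m\rho$ everywhere. Fix such an $f$. Subadditivity gives
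$$g(x)+g(x+h)\ge\rho/(4m^3)\quad\text{for all }x.\tag{17}$$

For every integer $j\ge1$,
$$0\le g(x\pm jh)\le g(x)+j\big(g(x\pm h)-g(x)\big)+j^2m\rho.$$
Optimizing $j$ gives $g(x)-g(x\pm h)\le2\sqrt{m\rho g(x)}+m\rho$. Using the bound on $D_hf$ once more,
$$(g(x+h)-g(x))^2\le8m\rho\,g(x)+18m^2\rho^2.$$

Let $n=\min(t,\lceil(20m\rho)^{-2}\rceil)$ and $f'=f(\cdot+h)$. By (F2), the laws of the first $n$ actions under $f$ and $f'$ have KL divergence at most $4m\rho\,\mathbb E_fR_n+9/400$.

Either $\mathbb E_fR_n\ge1/(40m\rho)$, or these laws are within total variation $1/4$. In the second case, (17) gives $\mathbb E_fR_n+\mathbb E_{f'}R_n\ge3n\rho/(16m^3)$. In both cases, this sum is at least $cm^{-5}\min(t\rho,1/\rho)$. Average over $f$, and note that $f'$ has the same law as $f$. ∎

## F Remaining proofs from Section 4

**Proof of Proposition 1.** Let $\mathbf K$ be the $k_2$-Gram matrix of $t$ independent copies of $u$. Then $\operatorname{tr}\mathbf K=t\sigma^2$ and $\mathbb E\operatorname{tr}\mathbf K^2\le2t\sigma^2$. Therefore
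$$2\gamma_t\ge\mathbb E\log\det(I+\mathbf K/2)\ge\tfrac12t\sigma^2-\tfrac18\mathbb E\operatorname{tr}\mathbf K^2\ge t\sigma^2/4.$$

Since $\rho_{k_2}\le2\sigma$, the support of $u$ has $\rho$-diameter at most $(\lambda+2)\sigma$. With probability at least $1/K$, $u$ and $u'$ lie in the same part. For $h=u-u'$, Cauchy–Schwarz then gives $\sigma^2-k_2(h)\le\sigma\rho_{k_2}(h)\le\sigma^2/2$. So $\mathbb Ek_2(h)^2\ge\sigma^4/(4K)$, and (3) gives $t\sigma^2\le4K$. ∎

**The example.** On $\mathbb Z_K^2$, take
$$k(h)=\tfrac12\mathbf 1\{h_1=0\}+\tfrac12s^2\mathbf 1\{h=0\},\qquad K=\lceil T^{1/4}\rceil,\quad s=T^{-1/3}.$$
Let $k_2$ be the second term and let $u$ be uniform on a row. Then (3) holds with $\lambda=0$ for $t\le2K/s^2$. So $\mathcal C_T(k,1/L)\ge cK/s$.

Distinct points have $\rho\asymp s$ within a row and $\rho\asymp1$ across rows. Proposition 1 therefore applies with $K$ parts when $\sigma\ge cs/L$, and with one part for smaller $\sigma$. For large $T$ this gives $\mathcal C_T(k,L)\le CLK/s$. Taking $u$ uniform on the whole group and $\lambda=\infty$ gives $\gamma_T\ge cTs^2$.

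**Proof of Corollary 2.** On this grid, $\kappa L$ is polylogarithmic in $T$. Let $[x]$ be the grid point nearest to $x$. For large $T$, Dudley's bound and Gaussian concentration show that $\sup_x|f(x)-f([x])|$ has mean at most $1/T$. They also show that it exceeds $1/T$ with probability at most $e^{-T}$. Discretization thus adds at most $1$ to the expected regret.

For (i), take a known-prior policy with failure probability $e^{-2L}/20$, and round its queries to the grid. By (F2) and Cauchy–Schwarz, its regret bound increases by at most $1$, and fails with probability at most $e^{-L}$ for large $T$. Apply Theorem 1.

For (ii), the Matérn-$\nu$ spectral density is comparable to $(1+\|\omega\|^2)^{-\nu-d/2}$. Splitting the integral for $\rho^2$ at $\|\omega\|=1/\|h\|$ gives
$$\|h\|^a\lesssim\rho(h)\lesssim\|h\|^a\log(2/\|h\|),\qquad a=\min(\nu,2),\quad 0<\|h\|\le1,$$
with constants depending on the kernel. The same holds with $a=2$ for the squared exponential kernel. For $\sigma\ge T^{-1/2}$, Proposition 1 therefore applies with $O((L\log T)^{d/a})$ parts. Hence $\Gamma_T(k,L)$ is polylogarithmic, and Theorem 2 completes the proof. ∎
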